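# Certifying Neural PDE Solvers in High Dimensions: From Expander Walks to Uniform Residual Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural approximation to a partial differential equation can be certified by bounding its residual over the whole domain and applying a stability estimate. Existing verifiers obtain the residual bound by subdividing the domain, at a cost that grows exponentially with the dimension. This excludes the high-dimensional problems that motivate neural solvers.

We prove that this cost can be avoided for a class of semilinear parabolic equations, including Allen–Cahn and viscous Hamilton–Jacobi–Bellman equations, on any fixed time horizon. The data are Fourier networks with $m$ neurons and bounded Barron norm. In every dimension, a deterministic polynomial-time algorithm produces a network of width $m\varepsilon^{-C}$, together with a sum-of-squares certificate that its residual is at most $\varepsilon$ everywhere. We also prove that single-neuron relaxations with domain splitting cannot achieve this in polynomial size for any periodic Fourier network.

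## 1 Introduction

Partial differential equations (PDEs) with many variables arise in stochastic control, finance, and statistical physics, where grid-based methods are too expensive. Neural solvers often perform well on such problems (Han, Jentzen, and E 2018). Their accuracy is difficult to confirm, because a reference solution is rarely available.

Mukherjee et al. (2026) give a pipeline that needs no reference solution. A verification tool proves a uniform residual bound $R_{cert}$, and a stability estimate converts it into an error bound $C_0R_{cert}$. For parabolic equations, $C_0$ is often independent of the dimension. The verification cost is not: their implementation divides an $n$-dimensional domain into $100^n$ cells. This raises the following question: can a nonlinear PDE be solved, with a proof of a uniform residual bound, in time polynomial in both the dimension and $1/\varepsilon$?

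We show that it can, provided the network is designed together with its certificate. Our contributions are:

1. We construct shallow networks with uniformly small residual on $[0,T]\times\mathbb R^d$. The construction is deterministic, and the width is linear in the number of data neurons.
2. We prove that these networks have polynomial-size residual certificates, which are checked by exact linear algebra. Neither the data nor the time horizon needs to be small.
3. We prove a superpolynomial lower bound for verification by single-neuron relaxations on an Allen–Cahn problem covered by our upper bound.

## 2 Related Works

**Certified Neural PDE Solvers.** Eiras et al. (2024) bound residuals by linear relaxation and branching, and Mukherjee et al. (2026) convert such bounds into solution guarantees. Haugen, Stepanenko, and Hansen (2025) and Gründler, Maibaum, and Petersen (2026) use validated quadrature. All of these methods subdivide the domain.

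**High-Dimensional PDEs.** Multilevel Picard methods evaluate solutions of semilinear equations at a given point at polynomial cost (Hutzenthaler et al. 2020a; Beck et al. 2020). They allow more general data than we do and have better exponents, but their guarantees are probabilistic. Fixing the samples yields existence theorems for approximations in integral norms (Hutzenthaler et al. 2020b; Liu and Yang 2026; Mukhammadiev and Salimova 2026). Gonon et al. (2022) obtain uniform approximation on cubes for the linear heat equation. For elliptic problems with Barron coefficients, Chen, Lu, and Lu (2021) and Marwah et al. (2023) prove bounds of the form $d^{O(\log(1/\varepsilon))}$. None of these works supplies a certificate.

**Derandomization and Sums of Squares.** We use Barvinok's (2016) interpolation method. We combine expander walks by Smolyak's (1963) rule, in the spirit of weighted pseudorandom generators (Braverman, Cohen, and Garg 2020; Pyne and Vadhan 2021). Our certificates are sums of squares (Lasserre 2001) with a Fourier remainder, as in Woodworth, Bach, and Rudi (2022). The passage from a dual solution to almost commuting matrices follows ideas of Arveson (1977) and Coudron and Vidick (2015).

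To our knowledge, no earlier work gives a deterministic polynomial-time solver, or polynomial-size uniform residual certificates, for the nonlinear class considered here.

## 3 Problem formulation

### 3.1 Equation and Data

Fix a rational $T>0$, a constant $A\ge1$, and a polynomial $p$ with rational coefficients and $p(0)=0$. On $[0,T]\times\mathbb R^d$, consider

$$
\partial_tu=\Delta u+N(u,a),\qquad u(0,\cdot)=g,\qquad N(u,a)=p(u,\ \nabla u\cdot\nabla u,\ b\cdot\nabla u,\ c).\tag{1}
$$

The datum $a=(g,b,c)$ consists of an initial value, a vector field, and a scalar field. Write $e_w(x)=e^{iw\cdot x}$. We assume that $a$ is a real one-hidden-layer Fourier network:

$$
a=\sum_{w\in\Omega}a_we_w,\qquad a_w=(\alpha_w,\beta_w,\gamma_w)\in\mathbb C\times\mathbb C^d\times\mathbb C,\qquad \Omega=-\Omega,\quad a_{-w}=\overline{a_w}.
$$

Set $m=|\Omega|$ and $R=\max_{w\in\Omega}|w|$, where vectors carry the Euclidean norm. We call $a$ *admissible* if its Barron norm is at most $A$, that is,

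$$
\sum_{w\in\Omega}(1+|w|)\,(|\alpha_w|+|\beta_w|+|\gamma_w|)\le A.
$$

**Assumption 1.** There is $M$ such that, for every $d$ and every admissible $a$, equation (1) has a solution with $|u|\le M$ and $|\nabla u|\le M$ on $[0,T]\times\mathbb R^d$.

**Example 1.** Let $F$ and $H$ be rational polynomials vanishing at zero, with $F'$ bounded above. Assumption 1 holds for all $A$ and $T$ when

$$
N=F(u)+H(|\nabla u|^2)+b\cdot\nabla u+c .
$$

This includes the Allen–Cahn equation, with $F(u)=u-u^3$, and the Hamilton–Jacobi–Bellman equation with quadratic control cost, with $H(s)=-s$. The assumption also holds for the linear equation $N=b\cdot\nabla u+cu$. See Appendix E.

### 3.2 Networks and Certificates

A *network* is a real-valued finite sum $f(t,x)=\sum_\nu f_\nu(t)e_\nu(x)$ whose output weights $f_\nu$ are polynomials in $t$. Its *width* is the number of terms. Its residual

$$
O(f)=\partial_tf-\Delta f-N(f,a)
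$$

has the same form. For a trigonometric sum $h$, let $\|h\|_1$ be the sum of the absolute values of the real and imaginary parts of its coefficients. A complex number is called rational if both its parts are.

**Definition 1 (Residual certificate).** Suppose $r=O(f)$ has degree at most $D\ge1$ in $t$, and put $t_j=jT/(2D^2)$ for $0\le j\le2D^2$. A *certificate of level $\varepsilon$* consists of a finite set $\Lambda\subset\mathbb Q^d$ and rational positive semidefinite matrices $G_j^\pm$, indexed by $\Lambda$, such that

$$
\Big\|\frac\varepsilon4\pm r(t_j,\cdot)-\sum_{\nu,\nu'\in\Lambda}(G_j^\pm)_{\nu\nu'}\,e_{\nu'-\nu}\Big\|_1\le\frac\varepsilon4\tag{2}
$$

for all $j$ and both signs.

For rational $a$ and $f$, a certificate can be checked exactly in polynomial time. The checker needs no information about how $f$ was obtained.

**Proposition 1 (Soundness).** *A certificate of level $\varepsilon$ implies $|O(f)|\le\varepsilon$ on $[0,T]\times\mathbb R^d$. Under Assumption 1, if also $a$ is admissible, $f(0,\cdot)=g$, and $\varepsilon\le\varepsilon_0$, then*

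$$
\|f-u\|_\infty+\|\nabla f-\nabla u\|_\infty\le C_0\,\varepsilon .
$$

*The positive constants $\varepsilon_0,C_0$ depend only on $(p,T,A,M)$.*

For the Allen–Cahn equation, the maximum principle gives the explicit bound $\|f-u\|_\infty\le(e^T-1)\varepsilon$.

## 4 Certification in Polynomial Time

**Theorem 1 (Certified solver).** *Under Assumption 1, there are a constant $C$ and a deterministic algorithm, both depending only on $(p,T,A,M)$, with the following property. Given $d$, a rational admissible datum $a$, and a rational $\varepsilon\in(0,1/2)$, the algorithm outputs:*

1. *A network $f$ of width at most $m\varepsilon^{-C}$, with $f(0,\cdot)=g$ and*
$$
\max\{|O(f)|,\ |f-u|,\ |\nabla f-\nabla u|\}\le\varepsilon\quad\text{on }[0,T]\times\mathbb R^d .
$$
*Its degree in $t$ is at most $C(1+R)^2\log^3(1/\varepsilon)$. Computing it takes at most $dm((1+R)/\varepsilon)^C$ arithmetic operations.*
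2. *A certificate of level $\varepsilon$ for $f$, with $|\Lambda|\le(m/\varepsilon)^C$.*

*The total bit complexity is polynomial in the input length, $R$, and $1/\varepsilon$.*

The proofs of Proposition 1 and Theorem 1 are in Appendices A–C. We outline the argument here.

Analytic continuation in the amplitude of the data approximates $u$ by a polynomial of degree $O(\log(1/\varepsilon))$ in the data neurons. This polynomial has $m^{O(\log(1/\varepsilon))}$ terms. We place the neurons on an expander graph, keep only products of neurons that lie along a short walk, and reweight them. The spectral gap bounds the resulting error at every point.

These estimates remain valid for matrix-valued data, as long as the matrix-valued equation has bounded solutions. If no certificate existed, duality would produce almost commuting matrix data on which the network has a large residual. We show that almost commuting data inherit Assumption 1, which rules this out.

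**Remark 1 (Linear equations).** For $N=b\cdot\nabla u+cu$, the width can be reduced to $C_\delta\,m\varepsilon^{-2-\delta}$ for every $\delta>0$. The exponent is thus arbitrarily close to that of Monte Carlo sampling. See Appendix B.

## 5 Lower Bounds

We first compare Definition 1 with an idealized form of bound propagation, based on the single-neuron relaxations studied by Salman et al. (2019).

**Definition 2 (Relaxation certificate).** Write a real $2\pi$-periodic trigonometric polynomial as $h=h_0+\sum_\nu\rho_\nu\cos(\nu\cdot x+\phi_\nu)$, with $\rho_\nu\ge0$ and one term for each pair $\pm\nu$. A *relaxation certificate with $P$ cells* for $|h|\le\varepsilon$ covers $[0,2\pi]^d$ by $P$ closed convex subsets. On each cell, every term is bounded above by a concave function of $\nu\cdot x$ and below by a convex function of $\nu\cdot x$. The resulting upper and lower bounds for $h$ must lie in $[-\varepsilon,\varepsilon]$ on that cell.

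This model grants exact cancellation of equal frequencies and optimal relaxations of individual neurons. It allows adaptive branching on both inputs and pre-activations.

**Theorem 2 (Relaxation needs superpolynomial size).** *Consider*

$$
\partial_tu=\Delta u+u-u^3,\qquad g(x)=\frac1{4d}\sum_{j=1}^d\cos x_j,\qquad T=1 .
$$

*Let $f$ be a $2\pi$-periodic network of width $n$ with $f(0,\cdot)=g$. Suppose that, for every $t$, the bound $|O(f)(t,\cdot)|\le1/d$ has a relaxation certificate with at most $P$ cells, which may depend on $t$. Then, for an absolute constant $c_*>0$ and all large $d$,*

$$
\max\{n,P\}\ge d^{\,c_*\log d/\log\log d}.
$$

For the same problem, Theorem 1 produces a periodic network and a certificate of total size $d^{O(1)}$.

The next two results explain the form of Theorem 1. Its exponent must depend on the horizon, and it cannot be expected to cover every accurate network.

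**Proposition 2 (Dependence on the horizon).** *Consider the Allen–Cahn equation with $A=2$. Suppose that, for all admissible $g$ with $R\le1$ and all small $\varepsilon$, the function $u(T,\cdot)$ is uniformly within $\varepsilon$ of a trigonometric sum with at most $(m/\varepsilon)^\gamma$ terms. Then $\gamma\ge\frac\pi4\sqrt{e^{2T}-1}-1$.*

**Proposition 3 (Arbitrary networks).** *Fix $\delta\in(0,1/2)$. For the heat equation with $g=0$ and $T=1$, it is NP-hard to distinguish networks with $\|O(f)\|_\infty\ge1-\delta$ from networks with $\|O(f)\|_\infty\le\delta$. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of polynomial-size, polynomial-time checkable proofs establishes $\|O(f)\|_\infty\le1/2$ for all networks of the second kind.*

The proofs are in Appendix D.

## 6 Conclusions

For equation (1) with Fourier network data of bounded Barron norm, a dimension-free a priori bound suffices to compute a solution and certify its residual in polynomial time. Single-neuron relaxation with domain splitting cannot give the same conclusion for periodic Fourier networks.

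These are complexity results. The certificate exponent comes from a compactness argument, and we make no claim about practical running times. The lower bound concerns the model of Definition 2 and does not cover deep networks. It remains open whether deep architectures admit certificates with an exponent independent of $T$, and whether variable diffusion coefficients can be included.

## Appendix A. Stability for Matrix-Valued Data

In Appendices A–C, constants depend only on $(p,T,A,M)$ unless stated otherwise. They never depend on $d$ or on the size of any matrix.

For a complex square-matrix-valued function $V$ on $\mathbb R^d$, let $\|V\|$ be the supremum of its operator norm. For a $d$-tuple of such functions, put

$$
\|(V_l)\|=\max\Big\{\Big\|\sum_lV_l^*V_l\Big\|,\ \Big\|\sum_lV_lV_l^*\Big\|\Big\}^{1/2},\qquad V\cdot V'=\sum_lV_lV_l'.
$$

Since $V\cdot V'$ is a block row times a block column, $\|V\cdot V'\|\le\|V\|\|V'\|$. The heat semigroup contracts both norms, and

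$$
\|\nabla e^{t\Delta}V\|\le t^{-1/2}\|V\|.\tag{3}
$$

Indeed, $\partial_le^{t\Delta}V(x)=(2t)^{-1/2}\,\mathbb E[\xi_lV(x+\sqrt{2t}\,\xi)]$ for a standard Gaussian vector $\xi$. Estimate (3) follows from Bessel's inequality for the orthonormal family $(\xi_l)$, applied to $Vv$ and $V^*v$ for unit vectors $v$.

We extend $N$ to matrices by multiplying the factors of each monomial in the order listed in (1). Define

$$
\|a\|=\max\{\|g\|,\|\nabla g\|,\|b\|,\|c\|\},\qquad \|V\|_X=\sup_{t\le T}\max\{\|V(t)\|,\|\nabla V(t)\|\},
$$

$$
\|V\|_Y=\|V\|_X+\sup_{t\le T}\|(\partial_t-\Delta)V(t)\|.
$$

In the spaces $X$ and $Y$, the quantities in the norm are required to be uniformly continuous in $x$ and norm-continuous in $t$. The operator $\partial_t-\Delta$ is understood through Duhamel's formula.

**Lemma 1 (Stability).** *For each $B$ there are $\delta,C>0$, depending only on $(p,T,B)$, with the following property. Suppose $\|a\|<B$, $V\in Y$, $\|V\|_X\le B$, and the defect*

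$$
\vartheta=\|V(0)-g\|+\|\nabla(V(0)-g)\|+\sup_t\|(\partial_t-\Delta)V-N(V,a)\|
$$

*is less than $\delta$. Then (1) has a unique solution $U(a)\in X$, and $\|U(a)-V\|_Y\le C\vartheta$. The map $U$ is holomorphic near $a$, with values in $Y$. The same holds when a fixed source term is added to $N$.*

*Proof.* On the set $\|U\|_X\le B+1$, the map $(U(t),\nabla U(t))\mapsto N(U,a)(t)$ has a Lipschitz constant $L_0=L_0(p,B)$. Choose $\lambda$ with

$$
L_0\int_0^\infty(1+s^{-1/2})e^{-\lambda s}\,ds\le\tfrac12,
$$

and insert the weight $e^{-\lambda t}$ in the $X$-norm. By (3), the Duhamel map is $\frac12$-Lipschitz on the weighted ball of radius $e^{-\lambda T}$ about $V$. It moves $V$ by at most $C\vartheta$, so it preserves this ball if $\delta$ is small.

The fixed point is within $C\vartheta$ of $V$ in $X$, and the equation gives the estimate in $Y$. The same Lipschitz estimate, with a larger $\lambda$, gives uniqueness in $X$. The Picard iterates are polynomials in $a$ and converge locally uniformly, which proves holomorphy. A source term does not change the Lipschitz estimate. ∎

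**Proof of Proposition 1.** The double sum in (2) is nonnegative at every $x$. Hence $|r(t_j,x)|\le\varepsilon/2$. For fixed $x$, Markov's inequality gives $\max_t|\partial_tr|\le(2D^2/T)\max_t|r|$. Every time is within $T/(4D^2)$ of the grid, so

$$
\max_t|r|\le\tfrac\varepsilon2+\tfrac12\max_t|r| .
$$

This proves the first claim. For the second, apply Lemma 1 with $V=u$ to the equation with source $r$, whose solution is $f$. ∎

We next describe the Taylor coefficients of $U$ at zero. Let $\mu$ be the coefficient of the monomial $u$ in $N$. Expand all other monomials into ordered products of factors $u$, $\partial_lu$, $b_l$, and $c$.

Define $\Phi_k(a_1,\dots,a_k)$ recursively as the solution of $(\partial_t-\Delta-\mu)\Phi_k=H_k$, with initial value $g_1$ for $k=1$ and zero otherwise. To form $H_k$, sum over the ordered products and over all ways of cutting $(a_1,\dots,a_k)$ into consecutive nonempty blocks, one for each factor. For a factor $u$ or $\partial_lu$, substitute $\Phi(\text{block})$ for $u$. A factor $b_l$ or $c$ must receive a block of length one, and takes the corresponding component of that datum.

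The map $\Phi_k$ is multilinear. The recursion preserves the order of its arguments, so for constant matrices $B_j$,

$$
\Phi_k(B_1\otimes a_1,\dots,B_k\otimes a_k)=B_1\cdots B_k\otimes\Phi_k(a_1,\dots,a_k).\tag{4}
$$

**Lemma 2 (Multilinear bounds).** *For small $\|a\|$, we have $U(a)=\sum_{k\ge1}\Phi_k(a,\dots,a)$. For all data,*

$$
\|\Phi_k(a_1,\dots,a_k)\|_Y\le C^k\prod_j\|a_j\|.
$$

*Proof.* Lemma 1 with $V=0$ shows that $U$ is holomorphic and bounded on a ball of constant radius. Comparing powers of $s$ in the equation for $U(sa)$ identifies its Taylor coefficients. Cauchy's estimate gives the bound when all arguments are equal.

For general arguments, normalize $\|a_j\|=1$ and put $a=\sum_jE_{j,j+1}\otimes a_j$, using matrix units of size $k+1$. Then $\|a\|=1$, and (4) gives $\Phi_k(a,\dots,a)=E_{1,k+1}\otimes\Phi_k(a_1,\dots,a_k)$. ∎

Call a matrix datum $a$ *regular* if $\|a\|\le A$ and, for all $s\in[0,1]$, the solution $U(sa)$ exists with $\|U(sa)\|_X\le M+2$. Admissible scalar data are regular by Assumption 1.

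**Lemma 3 (Continuation).** *There is $\rho>1$ with the following property. For all sufficiently large $K$, one can compute in time $K^{O(1)}$ rationals $\theta_1=1$ and $\theta_2,\dots,\theta_K\in[0,1]$ such that*

$$
S_K(a)=\sum_{k\le K}\theta_k\Phi_k(a,\dots,a)
$$

*satisfies $\|S_K(a)-U(a)\|_Y\le C\rho^{-K}$ for every regular $a$.*

*Proof.* Apply Lemma 1 with $V=U(s_0a)$ for $s_0\in[0,1]$. It shows that $s\mapsto U(sa)$ is holomorphic and bounded by $C$ on a fixed complex neighbourhood $\mathcal N$ of $[0,1]$.

For $\tau>0$, the function $-\tau\log(1-(1-e^{-1/\tau})\zeta)$ fixes $0$ and $1$ and has nonnegative Taylor coefficients. It maps the closed unit disc into $[-\tau,1]+i[-2\tau,2\tau]$. Take $\tau$ small, then truncate, round, and normalize its series. This gives a fixed polynomial $\varphi$ with nonnegative rational coefficients, $\varphi(0)=0$, and $\varphi(1)=1$, which maps a disc $|\zeta|\le\rho$ with $\rho>1$ into $\mathcal N$.

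Let $\theta_k$ be the sum of the coefficients of $\varphi^k$ up to degree $K$, where $K\ge\deg\varphi$. Then $S_K(a)$ is the degree-$K$ Taylor polynomial of $U(\varphi(\zeta)a)$, evaluated at $\zeta=1$. Cauchy's estimate completes the proof. ∎

## Appendix B. Construction of the Network

Let $a$ be admissible, and let $Z=(Z_w)_{w\in\Omega}$ be square matrices of a common size and of norm at most one. Put

$$
a[Z]=\sum_wa_we_wZ_w ,
$$

so that $\|a[Z]\|\le A$. Each term of our network will be a polynomial in $t$ times a specified ordered product $e_{w_1}\cdots e_{w_k}$, with $w_j\in\Omega$. We define $f[Z]$ by multiplying that term by $Z_{w_1}\cdots Z_{w_k}$.

**Lemma 4 (Sparse approximation).** *Within the size and time bounds of Theorem 1(1), one can compute a network $f$ with $f(0,\cdot)=g$ such that, whenever $a[Z]$ is regular,*

$$
\|f[Z]-U(a[Z])\|_Y\le\frac\varepsilon4,\qquad \sup_t\big\|(\partial_t-\Delta)f[Z]-N(f[Z],a[Z])\big\|\le\frac\varepsilon4 .
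$$

Taking all $Z_w=1$ proves Theorem 1(1).

*Proof.* We first achieve an error $C\rho^{-K}$ and choose $K$ at the end.

**Step 1: Placing the neurons on an expander.** Divide the terms of $a$ into at most $3m$ single-frequency pieces, each of Barron norm at most $A/m$. Add zero pieces so that their number $n\le12m$ is a perfect square. After rescaling,

$$
a=\frac1n\sum_{i=1}^na_i,\qquad\|a_i\|\le12A,
$$

where $a_i$ has frequency $w_i\in\Omega$.

Let $J$ be the $n\times n$ matrix with all entries $1/n$. The explicit $8$-regular Margulis–Gabber–Galil graph on $n$ vertices has nontrivial normalized eigenvalues of modulus at most $5\sqrt2/8$ (Hoory, Linial, and Wigderson 2006, Section 8). A fixed power of it has constant degree $d_0$ and a symmetric transition matrix $W$ with $\|W-J\|\le1/4$. Set

$$
J(z)=(1-z)(I-zW)^{-1}=I+\sum_{j\ge1}z^j(W^j-W^{j-1}).\tag{5}
$$

This matrix is the identity on constant vectors. By the spectral gap, it extends holomorphically to $|z|<4$. It satisfies $J(1)=J$ and $\|J(z)\|\le6$ for $|z|\le2$.

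**Step 2: Keeping only short walks.** Consider the datum

$$
\mathbf a(z)=\sum_iJ(z)E_{ii}\otimes a_iZ_{w_i}.
$$

It is $J(z)\otimes I$ times a block diagonal datum, so its norm is at most $72A$ for $|z|\le2$. Compress $\Phi_k(\mathbf a(z),\dots,\mathbf a(z))$ in the first tensor factor by the constant unit vector. By (4), the result is

$$
\sum_{\mathbf i=(i_1,\dots,i_k)}\Big(\frac1n\prod_{j<k}J(z)_{i_ji_{j+1}}\Big)\,\Phi_k(a_{i_1},\dots,a_{i_k})\,Z_{w_{i_1}}\cdots Z_{w_{i_k}}.\tag{6}
$$

Its $Y$-norm is at most $C^k$ for $|z|\le2$, by Lemma 2. At $z=1$ it equals $\Phi_k(a[Z],\dots,a[Z])$.

Let $\pi(\mathbf i)$ be the sum of the Taylor coefficients, up to degree $L$, of the bracket in (6). By Cauchy's estimate, replacing the value of the bracket at $z=1$ by $\pi(\mathbf i)$ changes (6) by at most $C^k2^{-L}$. Choose $L=C'K$ so that the sum of these errors over $k\le K$ is at most $\rho^{-K}$.

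By (5), a word $\mathbf i$ with $\pi(\mathbf i)\ne0$ is determined by a starting vertex, a walk of length $L$, and $k-1$ nondecreasing times along that walk. There are at most

$$
n\,d_0^{\,L}\,2^{L+k}\le me^{CK}\tag{7}
$$

such words. They can be listed, with their weights, in $me^{CK}$ operations. Each coefficient matrix in (5) has absolute row sums at most $2$, so $\sum_{\mathbf i}|\pi(\mathbf i)|\le2^{L+2k}$.

**Step 3: Computing the output weights.** The recursion for $\Phi_k$ gives

$$
\Phi_k(a_{i_1},\dots,a_{i_k})=\kappa_{\mathbf i}(t)\,e_{w_{\mathbf i}},\qquad w_{\mathbf i}=w_{i_1}+\dots+w_{i_k}.
$$

For $k\ge2$, the quantity $\kappa_{\mathbf i}'-(\mu-|w_{\mathbf i}|^2)\kappa_{\mathbf i}$ is a sum of at most $(CK)^C$ products over cuts into at least two blocks. The remaining scalar factor in each product is at most $(CK(1+R))^C$. Induction on $k$ therefore yields, for complex $|t|\le3T$,

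$$
|\kappa_{\mathbf i}(t)|\le B^{2k-1}e^{k(|\mu|+K^2R^2)|t|}\le e^{CK^3(1+R)^2},\qquad B=(C'K(1+R))^{C'}.
$$

Replace $\kappa_{\mathbf i}$ by its Taylor polynomial $\tilde\kappa_{\mathbf i}$ of degree $\lceil C''K^3(1+R)^2\rceil$. For large $C''$, Cauchy's estimate and the bound on $\sum|\pi(\mathbf i)|$ show that the total additional $Y$-error is at most $\rho^{-K}$.

The Taylor coefficients are obtained by a rational recursion over the at most $K^2$ consecutive subwords of $\mathbf i$. This takes $d(K(1+R))^{O(1)}$ operations per word. The $j$th coefficient is a polynomial of degree $O(j+K)$ in the parameters of at most $K$ neurons, and all bit lengths remain polynomial.

**Step 4: Assembling the network.** Put

$$
f_0=\sum_{k\le K}\theta_k\sum_{|\mathbf i|=k}\pi(\mathbf i)\,\tilde\kappa_{\mathbf i}(t)\,e_{w_{i_1}}\cdots e_{w_{i_k}},\qquad f=\tfrac12\big(f_0+\overline{f_0}\big).
$$

Lemma 3 and Steps 2–3 give $\|f_0[Z]-U(a[Z])\|_Y\le C\rho^{-K}$. The expression $\overline{f_0}$ is the same construction applied to the decomposition $a=\frac1n\sum_i\overline{a_i}$. It satisfies the same estimate, and hence so does $f$. Since $N$ is Lipschitz on bounded sets, the residual of $f[Z]$ is also at most $C\rho^{-K}$.

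Choose $K$ to be a sufficiently large multiple of $\log(1/\varepsilon)$. The width bound follows from (7). Only $k=1$ contributes at $t=0$, and $\theta_1=1$, so $f(0,\cdot)=g$. ∎

**Proof of Remark 1.** For the linear equation, the contraction in Lemma 1 is global. Thus $U$ is entire and bounded on bounded sets, and $\|\Phi_k(a,\dots,a)\|_Y\le C_BB^{-k}\|a\|^k$ for every $B$. For any $\delta'>0$, we may therefore take $\theta_k=1$ and $K=\delta'\log(1/\varepsilon)+O(1)$.

In Step 1, use a non-bipartite Ramanujan graph of large fixed degree $d_0$ on $O_{d_0}(m)$ vertices, so that $\|W-J\|\le2/\sqrt{d_0}$ (Lubotzky, Phillips, and Sarnak 1988). Then $J(z)$ is bounded on $|z|\le\sqrt{d_0}/4$, and the total error in Step 2 is $O_{d_0}((\sqrt{d_0}/4)^{-L})$. By (7), the exponent of $1/\varepsilon$ in the width is at most

$$
\frac{\log(2d_0)}{\log(\sqrt{d_0}/4)}+\delta' .
$$

This can be made smaller than $2+\delta$. ∎

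## Appendix C. Construction of the Certificate

**Lemma 5 (Almost commuting data are regular).** *There is a constant $\eta>0$ such that $a[Z]$ is regular whenever $a$ is admissible and*

$$
\|Z_w\|\le1,\qquad Z_{-w}=Z_w^*,\qquad\|Z_wZ_{w'}-Z_{w'}Z_w\|\le\eta\qquad(w,w'\in\Omega).\tag{8}
$$

*Proof.* Since $sa$ is admissible for $s\in[0,1]$, it suffices to show that $U(a[Z])$ exists with $X$-norm at most $M+2$. By Lemma 1, there is a constant $\delta_1>0$ such that this follows once we find $V$ with $\|V\|_X\le M+1$ and defect at most $2\delta_1$.

By Lemma 3, fix a constant $K_0$ such that, for every admissible scalar $a'$, the function $S_{K_0}(a')$ has $X$-norm at most $M+\frac12$ and residual at most $\delta_1$. We take $V=S_{K_0}(a[Z])$, which has the correct initial value.

Fix $(t,x)$. Let $\Psi(a)$ denote the value at $(t,x)$ of $S_{K_0}(a)$, of its gradient, or of its residual. It remains to prove

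$$
\|\Psi(a[Z])\|\le\sup_{a'\text{ admissible}}|\Psi(a')|+o(1)\qquad(\eta\to0),\tag{9}
$$

uniformly in $d,a,Z,t,x$. In each case $\Psi(a)=\sum_{k\le k_0}\Psi_k(a,\dots,a)$ with $k_0$ constant. Here the $\Psi_k$ are multilinear, satisfy (4), and have bounded norms by Lemma 2.

*Reduction to a bounded number of neurons.* Let $\sigma_w$ be the Barron norm of $a_we_w$ divided by $A$. Define a random datum $\xi$ which equals

$$
\frac{a_we_wZ_w+a_{-w}e_{-w}Z_w^*}{2\sigma_w}
$$

with probability $\sigma_w$, and is zero with the remaining probability. Then $\mathbb E\xi=a[Z]$ and $\|\xi\|\le A$.

Let $\xi^{(q)}$ be the mean of $q$ independent copies, and expand $\Psi_k(\xi^{(q)},\dots,\xi^{(q)})$. Every term involving $k$ distinct copies has expectation $\Psi_k(a[Z],\dots,a[Z])$. The other terms form a fraction at most $k^2/q$ of the total. Hence

$$
\|\Psi(a[Z])-\mathbb E\Psi(\xi^{(q)})\|\le C/q.\tag{10}
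$$

For a fixed sample, $\Psi(\xi^{(q)})$ is a noncommutative polynomial in at most $q$ of the $Z_w$ and their adjoints. Its degree is bounded, as are its coefficients, which lie in $\mathbb C$ or $\mathbb C^d$. Substituting scalars from the closed unit disc for these matrices turns $\xi^{(q)}$ into an admissible datum.

*Reduction to scalars.* Fix $q$. Let $Q$ range over noncommutative polynomials in $q$ variables and their adjoints, with bounded degree and bounded scalar coefficients. For contractions $Z_1,\dots,Z_q$, we claim that

$$
\|Q(Z)\|\le\max_{|\zeta_j|\le1}|Q(\zeta)|+o(1)\tag{11}
$$

uniformly as all commutators among the $Z_j$ and $Z_j^*$ tend to zero.

Otherwise, choose a sequence violating (11) by a fixed amount, along which the coefficients of $Q$ converge. Consider the C\*-algebra of bounded sequences of matrices modulo sequences tending to zero. Its norm is the limit superior of the matrix norms. In this algebra, the sequences of the $Z_j$ generate a commutative C\*-subalgebra. Gelfand's theorem then gives (11) with no error term, a contradiction.

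Apply (11) to $\Psi(\xi^{(q)})$. In the gradient case, apply it to $\sum_l\Psi_{(l)}^*\Psi_{(l)}$ and $\sum_l\Psi_{(l)}\Psi_{(l)}^*$, where $\Psi_{(l)}$ are the $d$ components. The coefficients of these two polynomials are sums of boundedly many inner products of bounded vectors, so they are bounded independently of $d$. Choosing first $q$ large in (10), and then $\eta$ small, proves (9). ∎

Let $f$ be the network of Lemma 4. Multiplying out its matrix residual gives

$$
(\partial_t-\Delta)f[Z]-N(f[Z],a[Z])=\sum_{\mathbf w}r_{\mathbf w}(t)\,e_{w_1+\dots+w_k}(x)\,Z_{w_1}\cdots Z_{w_k},\tag{12}
$$

with coefficients independent of $Z$. Setting $Z_w=1$ recovers $r=O(f)$. Every word $\mathbf w$ in (12) concatenates a bounded number of words from $f$ and letters from $\Omega$.

Let $\Lambda_0$ consist of $0$ and all suffix sums $w_j+\dots+w_k$ of these words. With $\eta$ from Lemma 5, put

$$
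\Lambda_{j+1}=\Lambda_j+(\Omega\cup\{0\}),\qquad n_0=\lceil16/\eta\rceil,\qquad\Lambda=\Lambda_{n_0+2}.
$$

Since $n_0$ is constant, $|\Lambda|\le(m/\varepsilon)^C$, and $\Lambda$ can be listed in polynomial time. Let $\Sigma$ be the cone of functions $\sum_{\nu,\nu'\in\Lambda}G_{\nu\nu'}e_{\nu'-\nu}$ with $G\succeq0$.

**Lemma 6 (Sum-of-squares representation).** *For every $t\in[0,T]$, both functions $\varepsilon/4\pm r(t,\cdot)$ belong to $\Sigma$.*

*Proof.* We work in the space of real trigonometric sums with frequencies in $\Lambda-\Lambda$. The cone $\Sigma$ is closed, because the constant coefficient equals $\operatorname{tr}G$.

If the claim fails, some linear functional $\ell$ is nonnegative on $\Sigma$ and negative on one of $\varepsilon/4\pm r(t,\cdot)$. Add to $\ell$ a small positive multiple of the constant coefficient, rescale, and extend it complex-linearly. We may then assume

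$$
\ell(1)=1,\qquad|\ell(r(t,\cdot))|>\varepsilon/4,
$$

and that $\langle h,h'\rangle=\ell(\bar hh')$ is an inner product on $\operatorname{span}\{e_\nu:\nu\in\Lambda\}$.

Let $\mathcal H_j=\operatorname{span}\{e_\nu:\nu\in\Lambda_j\}$, with orthogonal projection $\Pi_j$. On $\mathcal H_{n_0+1}$, define

$$
T_wh=\Pi_{n_0+1}(e_wh),\qquad\Theta=\frac1{n_0}\sum_{j=0}^{n_0-1}\Pi_j,\qquad Z_w=\Theta T_w\Theta .
$$

Since $|e_wh|^2=|h|^2$, each $T_w$ is a contraction. Also $T_w^*=T_{-w}$. The $Z_w$ inherit both properties.

Both $T_w$ and its adjoint map $\mathcal H_j$ into $\mathcal H_{j+1}$. Thus $T_w$ is block tridiagonal with respect to the layers $\mathcal H_j\ominus\mathcal H_{j-1}$. The operator $\Theta$ is scalar on each layer, and its values on adjacent layers differ by at most $1/n_0$. Consequently

$$
\|\Theta T_w-T_w\Theta\|\le\frac2{n_0},\qquad\|Z_wZ_{w'}-T_wT_{w'}\Theta^4\|\le\frac8{n_0}.
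$$

On $\mathcal H_{n_0-1}$, which contains the range of $\Theta$, the operator $T_wT_{w'}$ is multiplication by $e_{w+w'}$. Hence the commutators of the $Z_w$ have norm at most $16/n_0$, and (8) holds. By Lemmas 5 and 4, the matrix function (12) has norm at most $\varepsilon/4$.

On the other hand, $\Theta$ is the identity on $\mathcal H_0$. Therefore $Z_we_\nu=e_{\nu+w}$ whenever $\nu$ and $\nu+w$ lie in $\Lambda_0$. For every word in (12), it follows that

$$
\langle1,Z_{w_1}\cdots Z_{w_k}1\rangle=\ell(e_{w_1+\dots+w_k}).
$$

Evaluate (12) at $x=0$ and pair it on both sides with the unit vector $1$. This gives $|\ell(r(t,\cdot))|\le\varepsilon/4$, a contradiction. ∎

**Proof of Theorem 1(2).** Fix a grid time and a sign. By Lemma 6, some $G\succeq0$ makes the left side of (2) zero. Its trace is the constant coefficient of $\varepsilon/4\pm r(t_j,\cdot)$, which is at most $\varepsilon/2$.

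We therefore minimize the left side of (2), an explicit convex piecewise linear function, over $\{G\succeq0,\ \operatorname{tr}G\le1\}$. For any tolerance $\tau$, the ellipsoid method returns a rational Hermitian matrix within distance $\tau$ of this set and with objective at most $\tau$. Its running time is polynomial in the problem size and $\log(1/\tau)$ (Grötschel, Lovász, and Schrijver 1988).

Adding $\tau I$ makes the matrix positive semidefinite and increases the objective by at most $\tau|\Lambda|$. The choice $\tau=\varepsilon/(4|\Lambda|+4)$ gives (2). There are polynomially many grid times, so the proof is complete. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 2

Constants in this proof are absolute. We may assume $P\le d^{\log d}$. Put $\tau=1/(4\log d)$.

For a periodic function with absolutely summable Fourier coefficients, define

$$
\|h\|_*=\inf\sum_j(1+\tau)^{s_j}\|h_j\|_\infty .
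$$

The infimum runs over decompositions $h=\sum_jh_j$ in which the frequencies of $h_j$ lie in an affine subspace of dimension $s_j$. This norm is submultiplicative, is contracted by the heat semigroup, and is at most $\sum_\nu|\hat h(\nu)|$.

**Step 1: A relaxation certificate bounds $\|\cdot\|_*$.** Fix $t$ and let $h=O(f)(t,\cdot)$. Some cell $Q$ occupies at least a fraction $1/P$ of the cube. Let $\xi$ be uniform on $Q$, with mean $x_Q$. Call $\nu\in\mathbb Z^d$ *thin* if $\mathbb E|\nu\cdot(\xi-x_Q)|\le1/4$.

Suppose $\nu_1,\dots,\nu_s$ are linearly independent and thin. With probability at least $1/2$, we have $\sum_j|\nu_j\cdot(\xi-x_Q)|\le s/2$. The map $x\mapsto(\nu_j\cdot x)_j$ sends the uniform measure on the $d$-torus to the uniform measure on the $s$-torus. An $\ell^1$-ball of radius $s/2$ in $\mathbb R^s$ has volume $s^s/s!\le e^s$. Therefore

$$
\frac1{2P}\le\Big(\frac e{2\pi}\Big)^s\le2^{-s}.
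$$

The thin frequencies thus span a subspace $E$ of dimension at most $2\log^2d$.

If $\nu$ is not thin, the range of $\nu\cdot x$ on $Q$ contains the interval of radius $1/8$ about $\nu\cdot x_Q$. Replace the two relaxations of this term by supporting lines at the centre of that interval. If their gap at the centre is $\gamma_\nu$, it is at most $2\gamma_\nu$ throughout the interval. On an interval of length $1/4$, the distance from a unit cosine to the affine functions is bounded below, uniformly in the phase. Hence $\rho_\nu\le C\gamma_\nu$.

All gaps at $x_Q$ are nonnegative, and their sum is at most $2/d$. The terms with frequencies outside $E$ therefore have total amplitude at most $C/d$. The remaining part of $h$ is its average over translations in $E^\perp$, so it is bounded by $1/d$. We conclude that

$$
\|O(f)(t,\cdot)\|_*\le\frac{C+(1+\tau)^{2\log^2d}}d\le Cd^{-1/2}.\tag{13}
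$$

**Step 2: Fourier coefficients of the solution.** Let $w_1,w_2,\dots$ be independent and uniform on the $2d$ signed coordinate vectors. Then $g=\frac14\mathbb Ee_{w_1}$, and

$$
u=\sum_{j\ge1}4^{-j}\,\mathbb E\big[\kappa_{w_1\dots w_j}(t)\,e_{w_1+\dots+w_j}\big],\tag{14}
$$

where $\kappa$ is the coefficient of $\Phi_j$ for initial values of unit amplitude.

By induction, $|\kappa_{w_1\dots w_j}(t)|$ is at most the coefficient of $s^j$ in the solution of $y'=y+y^3$, $y(0)=s$. This solution is $se^t(1-s^2(e^{2t}-1))^{-1/2}$. Thus $|\kappa_{w_1\dots w_j}|\le C3^j$ on $[0,1]$. In particular, (14) converges and $\sum_\nu|\hat u(t,\nu)|\le C$.

Let $k\le\log d$ be odd, and let $\mathcal V$ be the set of vectors in $\{0,1\}^d$ with $k$ ones. Terms of (14) with $j<k$ have no frequency in $\mathcal V$. For $j>k$, such a frequency requires a repeated coordinate, which has probability at most $j^2/d$. These terms contribute at most $C/d$ in total.

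For $j=k$, the letters must be distinct and positive. This has probability at least $2^{-k-1}$ for large $d$. For such words, $\kappa=h_k(t)$ depends only on $k$. The recursion shows that $\mathsf H=\sum_kh_kz^k$ solves $\mathsf H_t=\mathsf H-z\mathsf H_z-\mathsf H^3$ with $\mathsf H(0,z)=z$. Hence

$$
\mathsf H(t,z)=z\big(1+(1-e^{-2t})z^2\big)^{-1/2}.
$$

Its coefficients satisfy $|h_k(1)|\ge2^{-k}$ for odd $k$. Therefore

$$
\sum_{\nu\in\mathcal V}|\hat u(1,\nu)|\ge\tfrac12\,16^{-k}-C/d .\tag{15}
$$

By symmetry, all summands on the left are equal.

**Step 3: Counting frequencies.** The error $v=f-u$ vanishes initially and satisfies

$$
\partial_tv=\Delta v+v-3u^2v-3uv^2-v^3+O(f).
$$

Duhamel's formula, (13), and Gronwall's inequality give $\|v(t)\|_*\le Cd^{-1/2}$ as long as $\|v\|_*\le1$. By continuity, this bound holds on $[0,1]$ for large $d$.

An affine subspace of dimension $s$ projects injectively onto some $s$ coordinates. It therefore contains at most $\sum_{j\le k}\binom sj\le\tau^{-k}(1+\tau)^s$ points of $\mathcal V$. It follows that

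$$
\sum_{\nu\in\mathcal V}|\hat v(1,\nu)|\le\tau^{-k}\|v(1)\|_*\le C(4\log d)^kd^{-1/2}.\tag{16}
$$

Take the largest odd $k\le\log d/(8\log\log d)$. The right side of (16) is $O(d^{-1/4})$, whereas the right side of (15) is $d^{-o(1)}$. If $f$ omitted half of the frequencies in $\mathcal V$, the sum in (16) would be at least half of the sum in (15), which is impossible. Thus $n\ge\frac12\binom dk\ge d^{k/2}$ for large $d$. ∎

### D.2 Proof of Proposition 2

Constants here may depend on $T$ and $\gamma$. Take $\varepsilon=1/d$ and $g=d^{-1}\sum_j\cos(x_j/d)$. Let

$$
h_t(z)=ze^t\big(1+z^2(e^{2t}-1)\big)^{-1/2}
$$

be the flow of $y'=y-y^3$. The function $h_t(g)$ has residual $O(d^{-2})$. By the maximum principle, $u(T,\cdot)=h_T(g)+O(d^{-2})$.

Use the variables $y_j=x_j/d$, and let $f_d$ be the assumed approximation. Averaging it over $2\pi\mathbb Z^d$ removes all noninteger frequencies without increasing the error. Since $f_d$ is bounded and has at most $(2d^2)^\gamma$ terms, Parseval's identity gives $\sum_\nu|\hat f_d(\nu)|\le Cd^\gamma$. Thus

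$$
F_d(z)=\sum_\nu\hat f_d(\nu)\,z^{|\nu_1|+\dots+|\nu_d|}
$$

is bounded by $Cd^\gamma$ on the unit disc.

For $z\in(-1,1)$, the value $F_d(z)$ is the expectation of $f_d$ when the $y_j$ are independent and distributed by the Poisson kernel with parameter $z$. Under this law, $g$ has mean $z$ and variance at most $1/d$. Hence $F_d=h_T+O(1/d)$ on $(-1,1)$.

Let $\omega(z)=\frac2\pi\big|\arg\frac{1+z}{1-z}\big|$. The two-constants theorem on each half-disc gives

$$
|F_{2d}(z)-F_d(z)|\le Cd^{-1+(1+\gamma)\omega(z)}.
$$

Along powers of two, $F_d$ therefore converges to a holomorphic extension of $h_T$ on the lens $\{\omega<1/(1+\gamma)\}$.

However, $h_T(iy)$ is unbounded as $y\uparrow y_0=(e^{2T}-1)^{-1/2}$. If $y_0<1$, this forces

$$
\frac1{1+\gamma}\le\omega(iy_0)=\frac4\pi\arctan y_0\le\frac{4y_0}\pi,
$$

which is the claim. If $y_0\ge1$, the claimed lower bound is negative and there is nothing to prove. ∎

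### D.3 Proof of Proposition 3

Håstad (2001) proves the following for linear equations modulo $2$ with three variables each. It is NP-hard to distinguish systems in which a fraction at least $1-\delta/2$ can be satisfied from systems in which at most $(1+\delta)/2$ can be satisfied.

Write each equation as $s_is_js_k=\sigma$, with all quantities in $\{\pm1\}$. Let $h$ be the average of $\sigma\cos x_i\cos x_j\cos x_k$ over the equations. This is an odd multilinear function of the cosines. Hence $\|h\|_\infty=2\,\mathrm{opt}-1$, where $\mathrm{opt}$ is the largest satisfiable fraction.

The network $f=th/4$ has residual $(1+3t)h/4$, whose uniform norm is $\|h\|_\infty$. This proves hardness. A proof system as in the statement would certify all negative instances of an NP-hard problem, giving $\mathrm{NP}=\mathrm{coNP}$. ∎

## Appendix E. Case Studies

We verify Assumption 1 for Example 1. The contraction argument of Lemma 1 gives a local solution, which continues as long as its $X$-norm stays bounded. Since the data are trigonometric sums, this solution is smooth with bounded derivatives on compact subintervals of its interval of existence.

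**Allen–Cahn and Hamilton–Jacobi–Bellman equations.** Choose $\mu_0\ge0$ with $F'\le\mu_0$. Since $F(0)=H(0)=0$, the function $u$ solves a linear equation with bounded drift, zeroth-order coefficient $F(u)/u\le\mu_0$, and source $c$. The maximum principle gives

$$
\|u(t)\|_\infty\le A(1+T)e^{\mu_0T}.
$$

For a unit vector $v$, the derivative $\partial_vu$ solves a linear equation with drift $2H'(|\nabla u|^2)\nabla u+b$ and zeroth-order coefficient $F'(u)\le\mu_0$. Its source $\partial_vb\cdot\nabla u+\partial_vc$ is bounded by $A(\|\nabla u(t)\|_\infty+1)$. Apply the maximum principle, take the supremum over $v$, and use Gronwall's inequality. This gives

$$
\|\nabla u(t)\|_\infty\le A(1+T)e^{(\mu_0+A)T}.
$$

Both bounds are independent of $d$.

**Linear equations.** For $N=b\cdot\nabla u+cu$, the maximum principle gives $\|u(t)\|_\infty\le Ae^{AT}$. The equation for $\partial_vu$ has zeroth-order coefficient $c\le A$ and source bounded by $A(\|\nabla u(t)\|_\infty+\|u(t)\|_\infty)$. The same Gronwall argument bounds the gradient independently of $d$. ∎
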